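\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathbb T}
\title{An Elementary Stability Proof for\\ Single- and Multi-Snapshot ESPRIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
ESPRIT estimates the frequencies of an exponential sum from $\Omega+1$ noisy
samples. For frequencies grouped into separated clumps of at most $n^\star$
points, Huang and Liu recently bounded its single-snapshot error by
\[
 \mathcal O\bigl(\Omega^{-1}\mathrm{SRF}^{2n^\star-2}\cdot\mathrm{Noise}\bigr),
\]
where $\mathrm{SRF}$ is the super-resolution factor. Their proof combines a
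perturbation analysis of singular vectors with a quoted estimate for clustered
Vandermonde matrices. We give a short proof of the whole result, Vandermonde
estimate included, whose only outside ingredients are the theorems of
Eckart--Young and Gershgorin. The geometric hypotheses are the same, the noise
threshold is larger, and the error constant is smaller. The deterministic
multi-snapshot bound follows from the same two lemmas.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Direction finding, spectroscopy and the imaging of point sources all require
extracting a few frequencies from noisy Fourier data. In the usual model, one
observes $T$ snapshots
\begin{equation}\label{eq:model}
 y_{k,t}=\sum_{j=1}^n a_{j,t}z_j^k+\eta_{k,t},\qquad
 z_j:=e^{-2\pi i\omega_j},\qquad 0\le k\le\Omega,\quad 1\le t\le T,
\end{equation}
with complex amplitudes $a_{j,t}$ and noise $\eta_{k,t}$. The unknown is the
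set $\mathcal X=\{\omega_1,\ldots,\omega_n\}$ of $n$ distinct points of
$\T=\mathbb R/\mathbb Z$. With $|\cdot|_{\T}$ the distance to the nearest
integer, put
\[
 \Delta:=\min_{j\ne k}|\omega_j-\omega_k|_{\T},\qquad
 \mathrm{SRF}:=(\Omega\Delta)^{-1}.
\]
At low noise, MUSIC~\cite{Schmidt}, ESPRIT~\cite{RK} and the matrix pencil
method~\cite{HS} locate $\mathcal X$ even when $\mathrm{SRF}$ is large.

Fannjiang~\cite{Fannjiang} analyzed single-snapshot ESPRIT for well-separated
frequencies. Li, Liao and Fannjiang~\cite{LLF} allowed clumps of up to
$n^\star$ frequencies. They obtained an error factor
$\mathrm{SRF}^{3n^\star-3}$ for moderate noise, and $\mathrm{SRF}^{2n^\star-2}$
for much smaller noise. Huang and Liu~\cite[Theorem~2.1]{HL} showed that the
second factor is already valid for moderate noise, and this is the theorem we
reprove. Bounds for several snapshots appear in~\cite{LZGL,Yang,HL}.

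These analyses need a lower bound for the Vandermonde matrix
$\Phi_N:=(z_j^k)_{0\le k\le N,\,1\le j\le n}$. For well-separated frequencies,
sharp bounds come from Beurling--Selberg functions and the large
sieve~\cite{Moitra,AB}. Clumps were treated in~\cite{LiLiao,KN,BG}, with gaps
between clumps that must grow with $\mathrm{SRF}$ or with $n$.
Li~\cite{Li1,Li2} reached gaps of order $n^\star/N$ by using duality to convert
the well-separated bounds into interpolating polynomials. Chen, Lin and
Zhang~\cite{CLZ} obtained a local gap condition through periodic nonuniform
sampling. The explicit estimate behind the theorem of Huang and Liu is
\cite[Lemma~2.2]{HL}, which is stated there without proof as a refinement of a
theorem of Li.

\subsection{Review of ESPRIT and our contribution}

Both versions of the algorithm start from a matrix of the form
\begin{equation}\label{eq:factorization}
 \widehat Y=\Phi_MC+E.
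\end{equation}
For one snapshot, let $\Omega=2M$ and $a_j:=a_{j,1}$, and assume
$a_{\min}:=\min_j|a_j|>0$. With $\mathcal H(v):=(v_{k+\ell})_{0\le k,\ell\le M}$,
take
\begin{equation}\label{eq:hankel}
 \widehat Y=\mathcal H(y),\qquad C=\diag(\bm a)\Phi_M^{\top},\qquad
 E=\mathcal H(\eta).
\end{equation}
For $T\ge n$ snapshots, let $\Omega=M$ and take $\widehat Y=(y_{k,t})$,
$C=(a_{j,t})$ and $E=(\eta_{k,t})$.

Let the columns of $\widehat U$ be any choice of $n$ leading left singular
vectors of $\widehat Y$. The subscripts $\uparrow$ and $\downarrow$ select the
first $M$ and the last $M$ rows of a matrix. ESPRIT forms
\[
 \widehat\Psi:=\widehat U_\uparrow^\dagger\widehat U_\downarrow,
\]
where $\dagger$ is the pseudoinverse, computes its eigenvalues
$\widehat z_1,\ldots,\widehat z_n$, and returns
$\widehat\omega_j:=-\arg(\widehat z_j)/(2\pi)$. It rests on the shift relation
\begin{equation}\label{eq:shift}
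 (\Phi_M)_\uparrow=\Phi_{M-1},\qquad (\Phi_M)_\downarrow=\Phi_{M-1}\Lambda,
 \qquad\Lambda:=\diag(z_1,\ldots,z_n).
\end{equation}

We keep the central idea of~\cite{HL}, which is to find $R$ with
$\widehat UR\approx\Phi_M$ and to compare $R^{-1}\widehat\Psi R$ with
$\Lambda$. Carrying it out takes three estimates, and we simplify each of them.
\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|p{55mm}|p{47mm}}
 Estimate & Huang and Liu~\cite{HL} & This paper\\ \hline
 Vandermonde matrix
 & Quoted; Li's method relies on extremal functions and duality
 & Proved by diagonal dominance and the triangle inequality\\
 Signal subspace
 & Weyl's inequality, a bound for the right singular vectors, and two inversions
 & One application of the Eckart--Young theorem\\
 Eigenvalues
 & Spectral matching theorem
 & Gershgorin's theorem
\end{tabular}
\end{center}
The first estimate comes from a filter that removes all frequencies but one.
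We measure the filter by the $\ell^1$ norm of its coefficients. This norm is
submultiplicative and is directly controlled by diagonal dominance, so no
singular value bound for well-separated frequencies is needed. The filter
bounds each amplitude separately. The resulting maximum-norm inequality gives
the row sums in Gershgorin's theorem with no further loss in $n$. For the
subspace, we project $\Phi_M$ onto the range of $\widehat U$, and right
singular vectors never appear.

The individual devices have precedents. Products of polynomials attached to
well-separated subsets were used by Morgenshtern and Cand\`es~\cite{MC}, and
our filter has the same product structure as the interpolants of
Li~\cite{Li1,Li2}. Its two-term factors follow Li and Liao~\cite{LiLiao}.
Diagonal dominance of kernel matrices is used in~\cite{KP,KN}. Coefficient
$\ell^1$ norms and shifted windows occur in the Vandermonde bounds of
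Gautschi~\cite{Gautschi} and Baz\'an~\cite{Bazan}, respectively. The projection
inequality is standard in low-rank approximation~\cite[Theorem~2]{LHZ}, and the
choice $R=\widehat U^*\Phi_M$ is made in \cite[Appendix~A]{HL} for Gaussian
noise. Gershgorin's theorem is applied to ESPRIT in the small-noise regime
in~\cite{LLF}.

\section{Stability of single-snapshot ESPRIT}
\label{sec:single}

Errors are measured after the best relabelling of the output:
\[
 \md(\bm\omega,\widehat{\bm\omega})
 :=\min_{\tau\in\mathfrak S_n}\max_j|\omega_j-\widehat\omega_{\tau(j)}|_{\T},
\]
with $\mathfrak S_n$ the symmetric group. When $n^\star=1$, the powers involving
$\Delta$ below have exponent zero and are read as $1$.

\begin{theorem}\label{thm:main}
Let $\mathcal X$ be the disjoint union of nonempty clumps
$\mathcal C_1,\ldots,\mathcal C_A$, the largest of which has $n^\star$ points.
Suppose that
\begin{equation}\label{eq:geometry}
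\begin{gathered}
 M\ge\max\{n,10n^\star\},\qquad
 M\Delta\le\tfrac52n^\star\quad\text{if }n^\star\ge2,\\
 \operatorname{dist}_{\T}(\mathcal C_a,\mathcal C_b)>\frac{5n^\star}{M}
 \quad\text{for }a\ne b,
\end{gathered}
\end{equation}
and that the noise obeys
\begin{equation}\label{eq:noise}
 \|\mathcal H(\eta)\|_2\le
 \frac{a_{\min}M}{15nn^\star4^{n^\star}}
 \left(\frac{2M\Delta}{5n^\star}\right)^{2n^\star-2}.
\end{equation}
Then $\widehat U_\uparrow$ has rank $n$, no $\widehat z_j$ vanishes, and
\begin{equation}\label{eq:error}
 \md(\bm\omega,\widehat{\bm\omega})
 \le\frac{10}{3}\,nn^\star(2n-1)4^{n^\star}
 \left(\frac{5n^\star}{2M\Delta}\right)^{2n^\star-2}
 \frac{\|\mathcal H(\eta)\|_2}{a_{\min}M}.
\end{equation}
\end{theorem}

Theorem~2.1 of~\cite{HL} is this statement with $6^{n^\star}$ in place of
$4^{n^\star}$ in both \eqref{eq:noise} and \eqref{eq:error}, and with
$16/\sqrt{15}$ in place of $10/3$. Since $10/3<16/\sqrt{15}$, it follows from
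Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:main}}

We use two textbook facts; see~\cite{HJ}.

\smallskip
\noindent\emph{Eckart--Young.} If $\widehat U$ consists of $n$ leading left
singular vectors of $\widehat Y$, then
$\|(I-\widehat U\widehat U^*)\widehat Y\|_2\le\|\widehat Y-Y\|_2$ for every $Y$
of rank at most $n$.

\smallskip
\noindent\emph{Gershgorin.} The eigenvalues of a square matrix $Z$ lie in the
discs $|z-Z_{jj}|\le\sum_{k\ne j}|Z_{jk}|$. A union of $m$ of these discs that
meets none of the others contains exactly $m$ eigenvalues, counted with
algebraic multiplicity.

\smallskip
The geometry of the clumps enters only through the first lemma.

\begin{lemma}\label{lem:filter}
If \eqref{eq:geometry} holds, then
\begin{equation}\label{eq:lower}
 \|\Phi_{M-1}c\|_2\ge\beta\|c\|_\infty\qquad\text{for all }c\in\mathbb C^n,
\end{equation}
where $\beta>0$ is given by
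\begin{equation}\label{eq:beta}
 \beta^2=\frac{9M}{20n^\star4^{n^\star}}
 \left(\frac{2M\Delta}{5n^\star}\right)^{2n^\star-2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $r=n^\star$, $\delta=5r/M$ and $x=\Delta/\delta$, so that
$\beta=\frac34x^{r-1}\delta^{-1/2}$. By \eqref{eq:geometry}, $\delta\le\frac12$,
and $x\le\frac12$ if $r\ge2$. For a polynomial $p(z)=\sum_\ell p_\ell z^\ell$,
write $\|p\|_1=\sum_\ell|p_\ell|$; then $\|pq\|_1\le\|p\|_1\|q\|_1$. Fix $j$.
We construct factors that equal $1$ at $z_j$ and that together vanish at all
other $z_k$.

\smallskip
\noindent\emph{The other clumps.} Let $N=\lceil2/\delta\rceil$ and
$K(z)=N^{-2}(1+z+\cdots+z^{N-1})^2$. Then $\deg K\le4/\delta$,
$\|K\|_1=K(1)=1$, and
\[
 |K(e^{2\pi it})|\le\frac1{(N\sin\pi t)^2}\le\Bigl(\frac{\delta}{4t}\Bigr)^2
 \qquad(0<|t|\le\tfrac12).
\]
Split the indices outside the clump of $\omega_j$ into $r$ sets, possibly
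empty, each with at most one index from any clump. Let $S$ be one of these sets
with $j$ adjoined. Its frequencies are more than $\delta$ apart, so the $m$-th
neighbour of any of them, within the half-circle on either side, is at distance
at least $m\delta$. Hence $B=(K(z_k/z_\ell))_{k,\ell\in S}$ has unit diagonal,
and in each column the moduli of the other entries sum to at most
$2\sum_{m\ge1}(4m)^{-2}<\frac14$. Thus $\|Bb\|_1\ge\frac34\|b\|_1$ for all $b$,
and $Bb=e_j$ has a solution with $\|b\|_1\le\frac43$. The polynomial
$q(z)=\sum_{\ell\in S}b_\ell K(z/z_\ell)$ equals $1$ at $z_j$, vanishes at
$z_k$ for $k\in S\setminus\{j\}$, and satisfies
\[
 \deg q\le4/\delta,\qquad\|q\|_1\le4/3.
\]

\noindent\emph{The clump of $\omega_j$.} Let $\omega_k$ be another point of this
clump, at distance $t\in[\Delta,\frac12]$ from $\omega_j$. The integer
$m=\lceil x/(2t)\rceil$ satisfies $m\le\frac1{2\delta}+1\le\frac1\delta$ and
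$\frac x2\le mt\le\frac x2+\frac12\le1-\frac x2$. Therefore
$\sin(\pi mt)\ge\sin(\pi x/2)\ge\sqrt2\,x\ge\frac43x$, by concavity of the sine
on $[0,\pi/4]$. The polynomial $q(z)=(z^m-z_k^m)/(z_j^m-z_k^m)$ equals $1$ at
$z_j$, vanishes at $z_k$, and satisfies
\[
 \deg q\le1/\delta,\qquad\|q\|_1=1/\sin(\pi mt)\le3/(4x).
\]

\noindent\emph{Filtering.} Multiply the $r$ factors of the first kind and the at
most $r-1$ factors of the second kind. The product $p$ equals $1$ at $z_j$ and
vanishes at every other $z_k$. Since $3/(4x)\ge1$ when $r\ge2$,
\[
 d:=\deg p\le\frac{5r-1}{\delta}=M-\frac1\delta,\qquad
 \|p\|_1\le\frac43x^{1-r}.
\]
The entries $f_h=\sum_kc_kz_k^h$ of $f=\Phi_{M-1}c$ now satisfy
\[
 c_jz_j^h=\sum_{\ell=0}^dp_\ell f_{h+\ell}\qquad(0\le h<M-d).
\]
Take Euclidean norms over these $M-d\ge1/\delta$ values of $h$. The triangle
inequality gives $\delta^{-1/2}|c_j|\le\|p\|_1\|f\|_2$, and so
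$\beta|c_j|\le\|f\|_2$.
\end{proof}

The second lemma turns any inequality of the form \eqref{eq:lower} into an
error bound. We write $\sigma_n(C)$ for the $n$-th largest singular value of $C$.

\begin{lemma}\label{lem:esprit}
Let $\widehat Y=\Phi_MC+E$ with $C$ of rank $n$, and let \eqref{eq:lower} hold
for some $\beta>0$. If
\[
 u:=\frac{2\sqrt n\,\|E\|_2}{\beta\,\sigma_n(C)}<\frac13,
\]
then $\widehat U_\uparrow$ has rank $n$, no $\widehat z_j$ vanishes, and
$\md(\bm\omega,\widehat{\bm\omega})\le\frac34(2n-1)u$.
\end{lemma}

\begin{proof}
Put $R=\widehat U^*\Phi_M$, $X=\widehat UR$ and $F=X-\Phi_M$. As
$CC^\dagger=I$, we have $F=(\widehat U\widehat U^*-I)(\widehat Y-E)C^\dagger$.
The Eckart--Young theorem with $Y=\Phi_MC$ gives
$\|F\|_2\le2\|E\|_2/\sigma_n(C)$. With \eqref{eq:lower}, this yields
\begin{equation}\label{eq:two}
 \|Fc\|_2\le u\beta\|c\|_\infty,\qquad
 \|X_\uparrow c\|_2\ge\|\Phi_{M-1}c\|_2-\|Fc\|_2\ge\tfrac23\beta\|c\|_\infty
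\end{equation}
for all $c$. So $X_\uparrow=\widehat U_\uparrow R$ has rank $n$, and so do both
of its factors.

Write $R^{-1}\widehat\Psi R=\Lambda+G$. The orthogonal projection
$Q=\widehat U_\uparrow\widehat U_\uparrow^\dagger$ satisfies
$QX_\uparrow=X_\uparrow$, so \eqref{eq:shift} gives
\[
 X_\uparrow G=Q(X_\downarrow-X_\uparrow\Lambda)
 =Q(F_\downarrow-F_\uparrow\Lambda).
\]
Applying \eqref{eq:two} to the two sides, we get
$\|Gc\|_\infty\le3u\|c\|_\infty$ for all $c$. Equivalently, every absolute row
sum of $G$ is at most $3u$.

The $j$-th Gershgorin disc of $\Lambda+G$ therefore lies in
$D_j=\{z:|z-z_j|\le3u\}$. No $D_j$ contains $0$, so no $\widehat z_j$ vanishes.
Each connected component of $\bigcup_jD_j$ contains as many eigenvalues as
centres, and we pair them arbitrarily within components. On $D_j$, the
frequency $-\arg(z)/(2\pi)$ is within $\arcsin(3u)/(2\pi)\le\frac34u$ of
$\omega_j$ in $\T$. A centre is joined to its partner by a chain of at most $n$
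discs in which consecutive discs meet. Their frequencies thus differ by at most
$2(n-1)\cdot\frac34u+\frac34u=\frac34(2n-1)u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C$ and $E$ from \eqref{eq:hankel} and $\beta$ from \eqref{eq:beta}. By
Lemma~\ref{lem:filter},
\[
 \|C^\top c\|_2=\|\Phi_M\diag(\bm a)c\|_2\ge a_{\min}\beta\|c\|_\infty,
\]
so $\sigma_n(C)\ge a_{\min}\beta/\sqrt n$. Using \eqref{eq:noise}, we find
\[
 u\le\frac{2n\|\mathcal H(\eta)\|_2}{a_{\min}\beta^2}
 =\frac{40}9\,nn^\star4^{n^\star}
 \left(\frac{5n^\star}{2M\Delta}\right)^{2n^\star-2}
 \frac{\|\mathcal H(\eta)\|_2}{a_{\min}M}
 \le\frac8{27}<\frac13.
\]
All three conclusions follow from Lemma~\ref{lem:esprit}, because
$\frac34\cdot\frac{40}9=\frac{10}3$.
\end{proof}

\section{Multi-snapshot ESPRIT}
\label{sec:multi}

Now let $\Omega=M$, $C=(a_{j,t})$ and $E=(\eta_{k,t})$. Only the lower bound
for $\sigma_n(C)$ changes, and we recover \cite[Theorem~3.1]{HL}.

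\begin{theorem}\label{thm:multi}
Suppose that \eqref{eq:geometry} holds, that $T\ge n$, and that
$\lambda_{\min}(T^{-1}CC^*)\ge\rho>0$. If
\begin{equation}\label{eq:multi-noise}
 \|E\|_2\le\frac{\sqrt{TM\rho}}{5\sqrt{3nn^\star6^{n^\star}}}
 \left(\frac{2M\Delta}{5n^\star}\right)^{n^\star-1},
\end{equation}
then $\widehat U_\uparrow$ has rank $n$, no $\widehat z_j$ vanishes, and
\[
 \md(\bm\omega,\widehat{\bm\omega})
 \le\frac{16(2n-1)\sqrt{nn^\star6^{n^\star}}}{3\sqrt5}
 \left(\frac{5n^\star}{2M\Delta}\right)^{n^\star-1}
 \frac{\|E\|_2}{\sqrt{TM\rho}}.
\]
\end{theorem}

\begin{proof}
Here $\sigma_n(C)\ge\sqrt{T\rho}$. Take $\beta$ from Lemma~\ref{lem:filter}.
Since $\frac{20}9\cdot4^{n^\star}\le\frac32\cdot6^{n^\star}$, condition
\eqref{eq:multi-noise} gives
\[
 u\le\sqrt{6nn^\star6^{n^\star}}
 \left(\frac{5n^\star}{2M\Delta}\right)^{n^\star-1}
 \frac{\|E\|_2}{\sqrt{TM\rho}}\le\frac{\sqrt2}5<\frac13.
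\]
Apply Lemma~\ref{lem:esprit} and note that $\frac34\sqrt6<16/(3\sqrt5)$.
\end{proof}

\section{Conclusion}

Both deterministic stability theorems of Huang and Liu follow from the
inequality $\|\Phi_{M-1}c\|_2\ge\beta\|c\|_\infty$. A product of elementary
filters proves this inequality, and the theorems of Eckart--Young and
Gershgorin convert it into a frequency error bound. For one snapshot, the
argument also lowers the factor $6^{n^\star}$ to $4^{n^\star}$. The separate
result of~\cite{HL} on Gaussian white noise is not treated here.

\end{document}
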